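# Estimating the MAP Energy of a Match from Few Features

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

## Abstract

We ask how much of an object must be examined to score a match in the Bayesian recognition framework of Boykov and Huttenlocher. There an object has $m$ features joined by a Markov random field, and the score of a location is the value of a minimum cut. We prove that, for any known nonnegative pairwise interactions and any data terms in $[-1,1]$, this value can be estimated within $\varepsilon m$ from the data at only $m^{O(1/(\varepsilon\ln\ln\ln m))}$ features. For fixed $\varepsilon$ this is $m^{o(1)}$. The features are drawn at random before the image is seen, and nothing is assumed about the pattern or strength of the interactions. We also show that for $\varepsilon=1/20$ some models require $\exp(\Omega(\ln^{1/4}m))$ features when these are chosen in advance. The upper bound counts the features examined. It does not give an efficient procedure for constructing the estimator.

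## 1 Introduction

In this paper we show that modeling dependencies between the features of an object does not force a recognizer to look at many of them. Boykov and Huttenlocher [3] represent such dependencies by a Markov random field (MRF). Their maximum a posteriori (MAP) estimate is found by computing a minimum cut [8] at every candidate location. They raise the possibility of avoiding this, and they obtain shortcuts for uniform and chain interactions. We consider a basic question behind such shortcuts: how much of the data at a location is needed to know its score?

For scores that add over features the answer is well known. The Hausdorff fraction is estimated within $\varepsilon$ by $O(1/\varepsilon^2)$ random features, and sampling of this kind underlies fast template matching [11]. A minimum cut is not such a sum. Sampling still works for dense models with uniformly small interactions, by the results of Alon et al. [1]. For bounded degrees and bounded capacities, Csóka [6] showed that a constant number of local neighborhoods determines the maximum flow within $\varepsilon m$. This is the closest earlier result. It relies on short augmenting paths, whereas strong interactions carry flow over long distances. For arbitrary interactions we know of no earlier bound of the form $o(m)$.

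We show that $m^{o(1)}$ features suffice for every model with bounded data terms. In the language of networks, the maximum flow in any known undirected network can be estimated within $\varepsilon m$ from $m^{o(1)}$ of its bounded supplies and demands.

The proof predicts the optimal label of each vertex by a conditional expectation. If all vertices conditioned on the same features, then by convexity the predictions would cost no more to cut, on average, than the true labels. However, different vertices need different features, and we must pay for their disagreements. We average over sample sizes ranging up to $e^{O(T)}$, which reduces the disagreements by a factor of $T$. We then join the predictions so that the geometry of the graph multiplies these disagreements by only $o(\ln m)$. Thus $T=o(\ln m)$ is enough.

Several ingredients have precedents. We use the extension of set functions due to Lovász [12], exponential shifts as in [14], and a choice among scales in the spirit of [7]. Our predictions form an approximately additive map, like those arising in interpolation theory [9]. The construction can be viewed as a Lipschitz extension, a subject linked to cuts in [13].

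Section 2 states the main theorem and reduces it to an average case problem. Section 3 constructs the predictions, and Section 4 combines them. Finally, Section 5 gives the lower bound.

## 2 The Sampling Framework

### 2.1 The Energy

Let $M=\{1,\dots,m\}$ index the features, and let $S_i\in\{0,1\}$ indicate whether feature $i$ is matched. For an image $I$ and a location $L$, the energy of [3] is

$$H_L(S)=\sum_{\{i,j\}}\beta_{\{i,j\}}|S_i-S_j|+\sum_{i\in M}\big(\alpha(1-S_i)-\ln g_i(I|S_i,L)\big),$$

where $\beta_{\{i,j\}}\ge0$ and $g_i(I|0,L)=C_0$. We call $h_i=\ln\big(C_0/g_i(I|1,L)\big)-\alpha$ the *data term* of feature $i$. Then $\min_S H_L(S)=m(\alpha-\ln C_0)+mF(h)$, where

$$F(h)=\frac1m\min_{S\in\{0,1\}^M}\Big(\sum_{\{i,j\}}\beta_{\{i,j\}}|S_i-S_j|+\sum_i h_iS_i\Big).$$

We assume that $|h_i|\le1$. Any other finite bound reduces to this one by scaling. Some bound is necessary: with very strong interactions, changing one entry of $h=(-1,\dots,-1)$ to $+\infty$ changes $F$ from $-1$ to $0$.

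**Theorem 1** *There are absolute constants $C$ and $m_0$ with the following property. Let $m\ge m_0$, let $0<\varepsilon<1$, and let $\beta$ be any nonnegative interactions. Then there is a random pair $(J,\hat F)$, with distribution depending only on $\beta$ and $\varepsilon$, such that $J\subseteq M$,*

$$|J|\le q=m^{C/(\varepsilon\ln\ln\ln m)},$$

*the function $\hat F$ depends only on $(h_i)_{i\in J}$, and for every $h\in[-1,1]^M$,*

$$\Pr\big(|\hat F(h)-F(h)|\le\varepsilon\big)\ge2/3.$$

To search $N$ locations, take the median of $O(\ln(N/\delta))$ independent estimators, where $0<\delta<1/2$. This gives a single set of $O(q\ln(N/\delta))$ features. For any image with data terms in $[-1,1]$, with probability at least $1-\delta$ it scores all $N$ locations within $\varepsilon m$. After adding the known prior term for $L$, the best estimated location has posterior energy within $2\varepsilon m$ of the best location. The locations may range over any finite family of transformations.

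### 2.2 Reduction to the Average Case

Throughout, $m$ is large, $\ell=3\ln m$, and $\tau=1/\ln\ln\ell$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The symbol $\mathbb E$ refers to auxiliary random choices, never to $h$.

Round the data terms to a finite grid in $[-1,1]$, moving each by at most $\varepsilon/4$. This changes $F$ by at most $\varepsilon/4$. Let $\Omega$ be the set of all grid vectors. For $f:\Omega\to\mathbb R$ define the norm

$$\|f\|_*=\min\Big\{\sum_{J\subseteq M}(1+|J|)\|f_J\|_\infty:\ f=\sum_Jf_J\Big\},$$

where each $f_J$ depends only on the features in $J$.

**Lemma 1** *Let $\|f\|_*\le B$, and let $n$ be a positive integer.*

*(a) There is an unbiased estimator of $f$ with variance at most $B^2/n$ that reads a random set of features, chosen independently of $h$, of expected size at most $n$.*

*(b) There is a function $g$ with $|f|\le g\le|f|+B/\sqrt n$ and $\|g\|_*\le(n+1)B$.*

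PROOF: Select the function $Bf_J/\|f_J\|_\infty$ with probability $\|f_J\|_\infty/B$, and the zero function with the remaining probability. The result has mean $f$, is bounded by $B$, and reads at most one feature on average. The mean $\hat f$ of $n$ independent copies gives (a), and $g=\mathbb E|\hat f|$ gives (b). ■

For a distribution $\nu$ on $\Omega$, write $\langle f\rangle$ for the mean of $f$, and $\|f\|_p$ for its $L^p(\nu)$ norm.

**Theorem 2** *Let $T$ be an integer with $\ln\ell\le T\le\ell$, and let $\nu$ have full support. There is a function $U\ge F$ on $\Omega$ with $\|U\|_*\le e^{O(T)}$ and $\langle U-F\rangle\lesssim\tau\ell/T$.*

PROOF OF THEOREM 1: Let $B=e^{O(T)}$ be the bound in Theorem 2. The set $\{U\ge F:\|U\|_*\le B\}$ is compact and convex. By continuity Theorem 2 holds for every $\nu$. The minimax theorem therefore gives a single $U$ in this set with $0\le U(h)-F(h)\lesssim\tau\ell/T$ for all $h\in\Omega$.

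Take $T=\lceil C'\tau\ell/\varepsilon\rceil$, with $C'\ge1$ large enough that this error is at most $\varepsilon/2$. Then $T\ge\ln\ell$. If $T>\ell$, then $q\ge m$ for a suitable $C$ and we read all features. Otherwise apply Lemma 1(a) with $n=\lceil100B^2/\varepsilon^2\rceil=e^{O(T)}$, and give up if more than $6n$ features are requested. Giving up has probability at most $1/6$, and so does a sampling error above $\varepsilon/4$. ■

The proof of Theorem 2 is divided into Lemmas 2 to 9 and is completed in Section 4.3. From now on $T$ and $\nu$ are fixed.

### 2.3 Distances Between Labels

Replace every pair $\{i,j\}$ by a path of $\lceil\ell^2\rceil$ edges, each of weight $w_e=\beta_{\{i,j\}}/m$. The resulting vertex set $V\supseteq M$ has $\ln|V|\le\ell$. Orient the edges arbitrarily. In sums over edges we always write $e=(a,b)$. The triangle inequality along paths, followed by thresholding at a uniform level, shows that

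$$F(h)=\min_{y\in[0,1]^V}\Big(\sum_ew_e|y_a-y_b|+\frac1m\sum_{a\in M}h_ay_a\Big).\tag{1}$$

For each $h$, choose an optimal $S$ and interpolate it linearly along the paths. This gives a minimizer $(x_a(h))_{a\in V}$ of (1). We regard each $x_a$ as a function on $\Omega$ and put $d(a,b)=\|x_a-x_b\|_1\le1$. Since $F\le0$,

$$\sum_ew_e\,d(a,b)\le1.\tag{2}$$

For an integer $k$ define

$$r=e^{-k},\qquad\Lambda=2^k\ell,\qquad p_a(c)=\frac{e^{-\Lambda d(a,c)}}{Z_a(\Lambda)},\qquad R_a=\sum_{c\in V}p_a(c)\,d(a,c),$$

where $Z_a(\Lambda)$ makes $p_a$ a probability distribution on $V$.

**Lemma 2** *There is a $k$ with $2\le k\le(\ln\ell)/24$ such that $R_a+r\lesssim\tau$ for all $a$, and*

$$\sum_ew_e\,d(a,b)\,k\Lambda(R_a+r)\lesssim\tau\ell.$$

PROOF: The function $\ln Z_a(\Lambda)$ is convex, takes values in $[0,\ell]$, and has derivative $-R_a$. Hence

$$\Lambda R_a/2\le\ln Z_a(\Lambda/2)-\ln Z_a(\Lambda).$$

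Thus $R_a\le2^{1-k}$, and by (2) the numbers $\lambda_k=\sum_ew_e\,d(a,b)\Lambda R_a$ have sum at most $2\ell$. Let $K=\lfloor(\ln\ell)/24\rfloor$. The sum of $1/k$ over $\sqrt K\le k\le K$ is at least $(\ln K)/3$. Some $k$ in this range therefore has $k\lambda_k\le6\ell/\ln K\lesssim\tau\ell$. For this $k$ we also have $2^{-k}\lesssim\tau$ and $k\Lambda r=k(2/e)^k\ell\lesssim\tau\ell$. ■

Fix this $k$. Note that $k\le T$, $r^{-6}\le\ell^{1/4}$, and $\Lambda\le\ell^2\le e^{2T}$. For every edge, $d(a,b)\le\ell^{-2}$, so

$$|\ln p_a(c)-\ln p_b(c)|\le2\Lambda d(a,b)\le2.\tag{3}$$

## 3 Predicting Labels

In this section we predict each difference $x_a-x_b$ from few features, in such a way that the predictions nearly sum to zero around every triangle.

### 3.1 Priorities

Let $E_J$ denote conditional expectation under $\nu$ given $(h_i)_{i\in J}$. A *priority vector* is an element $\theta\in[0,T]^M$. Define

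$$P_\theta=\frac1T\int_0^TE_{\{i:\,\theta_i>t\}}\,dt,\qquad\operatorname{cost}(\theta)=\sum_{i:\,\theta_i>0}e^{4(\theta_i-T)}.$$

The support of $\theta$ has size at most $e^{4T}\operatorname{cost}(\theta)$. Cost is subadditive under the coordinatewise maximum $\vee$. For $s\ge0$, the cost of $(\theta-s)_+$ is at most $e^{-4s}\operatorname{cost}(\theta)$.

For a function $v$ with $|v|\le1$ put

$$\kappa_1(v)=3k(\|v\|_1+r)/T,\qquad\kappa_2(v)=\|v\|_2/T.$$

**Lemma 3** *If $|v|\le1$, then $\|(P_\theta-P_{\theta'})v\|_j\le\kappa_j(v)\|\theta-\theta'\|_\infty$ for $j=1,2$.*

PROOF: Cut the segment from $\theta$ to $\theta'$ into pieces on each of which one ordering of the coordinates is valid. It suffices to treat one piece, so assume that both vectors are nonincreasing. With $D_i=E_{\{1,\dots,i\}}-E_{\{1,\dots,i-1\}}$ we have

$$(P_\theta-P_{\theta'})v=\frac1T\sum_i(\theta_i-\theta_i')D_iv.$$

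Burkholder's inequality [4] states that, for $1<p\le2$, multiplying the differences of a real martingale by numbers in $[-1,1]$ increases its $L^p$ norm by a factor of at most $1/(p-1)$. The case $p=2$ gives the claim for $j=2$. For $j=1$ take $p=k/(k-1)$ and use

$$\|v\|_p\le\|v\|_1^{1-1/k}\le r^{-1/k}(\|v\|_1+r)\le3(\|v\|_1+r).\qquad■$$

Let $p$ be a positive probability vector on a finite set $\mathcal C$. Take independent exponential variables $X_c$ with rates $p(c)$, and put $s_c=\max(0,\ln X_c)$. We call $s$ the *random delays* for $p$. The density of $X_c$ is at most $p(c)$, so

$$\mathbb E\,e^{-2s_c}\le2p(c).\tag{4}$$

Write $s^c$ for $s$ with coordinate $c$ set to zero. The next lemma says that removing one typical delay has a bounded effect, however large that delay is.

**Lemma 4** *Let $j\in\{1,2\}$, and let $f:[0,\infty)^{\mathcal C}\to L^j(\nu)$ be $\kappa$-Lipschitz for the maximum norm. Then*

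$$\sum_cp(c)\,\mathbb E\|f(s^c)-f(s)\|_j\lesssim\kappa.$$

PROOF: The map $g(t)=f(t_+)$ is $\kappa$-Lipschitz on $\mathbb R^{\mathcal C}$, and hence differentiable almost everywhere. At such points $\|\sum_c\pm\partial_cg\|_j\le\kappa$ for all choices of signs. Averaging over the signs, the inequalities of Minkowski and Khintchine give

$$\Big(\sum_c\|\partial_cg\|_j^2\Big)^{1/2}\le\Big\|\Big(\sum_c(\partial_cg)^2\Big)^{1/2}\Big\|_j\lesssim\kappa.$$

Let $Y_c(u)$ be $\|\partial_cg\|_j$ at the point with $t_c=\ln u$ and $t_{c'}=\ln X_{c'}$ for $c'\ne c$. Then

$$\|f(s^c)-f(s)\|_j\le\int_1^\infty\mathbf 1(X_c>u)\,Y_c(u)\,\frac{du}u.$$

Since $p(c)\Pr(X_c>u)$ is the density of $X_c$, the sum in the lemma is at most $\mathbb E\sum_c\mathbf 1(X_c>1)\,Y_c(X_c)/X_c$. Apply the Cauchy-Schwarz inequality, using $\sum_cY_c(X_c)^2\lesssim\kappa^2$ and $\mathbb E\sum_c\mathbf 1(X_c>1)X_c^{-2}\le1$. ■

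### 3.2 Stable Predictions

**Lemma 5** *For each $v$ with $|v|\le1$ there is a random priority vector $\xi$ with $\mathbb E\operatorname{cost}(\xi)\le1$ such that, for every priority vector $\gamma$ and $j=1,2$,*

$$\mathbb E\|(P_{\xi\vee\gamma}-P_\xi)v\|_j\lesssim(1+\operatorname{cost}(\gamma))\,\kappa_j(v).$$

PROOF: Assume $v\ne0$, and consider the payoff

$$\Pi(\xi,\gamma)=\sum_{j=1,2}\|(P_{\xi\vee\gamma}-P_\xi)v\|_j/\kappa_j(v).$$

By Lemma 3 it is $O(1)$-Lipschitz in each argument. One player chooses a distribution of integer vectors $\xi$ with expected cost at most $1$. The opponent chooses a distribution $p$ of integer vectors $\gamma$ of cost at most $1/2$.

Given $p$, take random delays on its support and put $\theta(s)=\bigvee_\gamma(\gamma-s_\gamma)_+$. By (4), the expected cost of $\theta(s)$ is at most $1$. The map $\theta$ is $1$-Lipschitz, and $\theta(s^\gamma)=\theta(s)\vee\gamma$. Lemmas 3 and 4 show that the reply $\xi=\lfloor\theta(s)\rfloor$ has expected payoff $O(1)$. By the minimax theorem, one distribution of $\xi$ has expected payoff $O(1)$ against every integer $\gamma$ of cost at most $1/2$.

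An arbitrary $\gamma$ of cost $t$ is within $t+1$ of $\lfloor(\gamma-t)_+\rfloor$, whose cost is at most $te^{-4t}\le1/2$. The Lipschitz property of $\Pi$ completes the proof. ■

Add a symbol $o$ with $x_o=0$, and extend $d$ to it. For each unordered pair of distinct $a,b\in V\cup\{o\}$, draw $\xi_{ab}$ independently according to Lemma 5 for $v=\pm(x_a-x_b)$. Define

$$\Gamma(a,b)=\mathbb E\,P_{\xi_{ab}}(x_a-x_b),\qquad\Gamma(a,a)=0.$$

Then $\Gamma$ is antisymmetric, and

$$\|\Gamma(a,b)\|_1\le d(a,b),\qquad\|\Gamma(a,b)\|_*\le1+e^{4T},\qquad0\le\Gamma(a,o)\le1.\tag{5}$$

Put $\Delta(a,b,c)=\Gamma(a,b)+\Gamma(b,c)+\Gamma(c,a)$. If $D$ is the sum of any two sides of the triangle, then

$$\|\Delta(a,b,c)\|_1\lesssim k(D+r)/T,\qquad\|\Delta(a,b,c)\|_2\lesssim\sqrt D/T.\tag{6}$$

Indeed, for distinct points Lemma 5 lets us replace all three priority vectors by $\xi_{ab}\vee\xi_{bc}\vee\xi_{ca}$ within these errors, and then the three terms cancel. If two points coincide, $\Delta=0$.

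The predictions also preserve the data terms. For $a\in M$, let $\gamma$ equal $T$ at $a$ and zero elsewhere. It has cost $1$, and $\langle h_aP_{\xi\vee\gamma}x_a\rangle=\langle h_ax_a\rangle$ for every $\xi$. Lemma 5 with $j=2$ gives

$$|\langle h_a\Gamma(a,o)\rangle-\langle h_ax_a\rangle|\lesssim1/T.\tag{7}$$

## 4 Combining the Predictions

The labeling $\Gamma(a,o)$ may change by about $1/T$ across edges of very large weight, so we cannot use it directly. Instead we write $x_a=(x_a-x_c)+x_c$, where $c$ is drawn from $p_a$. Section 4.1 treats the second term and Section 4.2 the first.

### 4.1 Large Scales

We first adjust $\Gamma(a,o)$ so that its errors at nearby vertices almost agree. We use Chebyshev centers, a standard tool for making uniformly continuous selections [2].

**Lemma 6** *For each $a\in V$ there is a convex combination $A(a)$ of the functions $\Gamma(a,b)+\Gamma(b,o)$, $b\in V$, such that $\|A(a)-\Gamma(a,o)\|_2\lesssim1/T$ and, for all $a,a'$,*

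$$\|A(a)-A(a')-\Gamma(a,a')\|_2\lesssim\big(r+r^{-5}d(a,a')\big)/T.$$

PROOF: Put $z_{ab}=T(\Gamma(a,b)+\Gamma(b,o))$, and let $y_a$ minimize

$$f_a(y)=\max_{b\in V}\big(\|y-z_{ab}\|_2^2-r^{-4}d(a,b)\big).$$

Strong convexity gives $f_a(y)\ge f_a(y_a)+\|y-y_a\|_2^2$. Projection onto the convex hull of the $z_{ab}$ does not increase $f_a$, so $y_a$ lies in this hull. Put $A(a)=y_a/T$. The first bound follows from (6).

Let $\delta=d(a,a')$ and $y=y_{a'}+T\Gamma(a,a')$. For every $b$,

$$y-z_{ab}=(y_{a'}-z_{a'b})+T\Delta(a,a',b).$$

By (6), the two terms have norms $O(1)$ and $O(\sqrt{d(a,b)+\delta})$. Let $b$ attain the maximum in $f_a(y)$. This maximum is nonnegative, as the choice $b=a$ shows, so $d(a,b)\lesssim r^4$. Consequently

$$f_a(y)\le f_{a'}(y_{a'})+O(\sqrt{r^4+\delta})+r^{-4}\delta\le f_{a'}(y_{a'})+\eta,$$

where $\eta=O(r^2+r^{-4}\delta)$. Exchanging $a$ and $a'$ gives $f_{a'}(y_{a'})\le f_a(y_a)+\eta$. Hence $\|y-y_a\|_2\le\sqrt{2\eta}\lesssim r+r^{-5}\delta$. ■

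Next we smooth in $a$. Because the values lie in a Hilbert space, this costs a factor $\sqrt\ell$ rather than $\ell$, as in the extension theorem of [10].

**Lemma 7** *There are functions $\Xi_c(a)$, for $a,c\in V$, with $\|\Xi_c(a)\|_*\le e^{O(T)}$ and*

$$\|\Xi_c(a)-\Gamma(c,a)-A(a)\|_1\lesssim k(d(a,c)+r)/T,\tag{8}$$

$$\|\Xi_c(a)-\Xi_c(a')\|_2\le\ell^{3/4}d(a,a')/T,\qquad\|\Xi_c(a)-\Xi_c(a')\|_*\le e^{O(T)}d(a,a').\tag{9}$$

PROOF: Fix $c$ and put $W(b)=T(\Gamma(c,b)+A(b)-\Gamma(c,o))$. By (6) and Lemma 6, $\|W(b)\|_2\lesssim1$. Let $\rho_a$ be the probability vector on $V$ minimizing

$$\Psi_a(\rho)=\sum_b\rho(b)\ln\rho(b)+\ell\,\Big\|\sum_b\rho(b)W(b)\Big\|_2^2+\ell r^{-6}\sum_b\rho(b)\,d(a,b).$$

Define $\Xi_c(a)=\sum_b\rho_a(b)(\Gamma(c,b)+A(b))$. By (5), every function in this average has $*$-norm $O(e^{4T})$.

The first term of $\Psi_a$ is at least $-\ell$. Comparison with the point mass at $a$ therefore gives $\sum_b\rho_a(b)d(a,b)\lesssim r^6$. Also,

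$$\Gamma(c,b)+A(b)-\Gamma(c,a)-A(a)=\Delta(c,b,a)+\big(A(b)-A(a)-\Gamma(b,a)\big).$$

Averaging over $b$ and applying (6) and Lemma 6 proves (8).

Let $\sigma=\rho_{a'}-\rho_a$, $u=\sum_b|\sigma(b)|$, and $v=\|\sum_b\sigma(b)W(b)\|_2$. Optimality and Pinsker's inequality give $\Psi_a(\rho_{a'})-\Psi_a(\rho_a)\ge u^2/2+\ell v^2$. Adding the same inequality with $a$ and $a'$ exchanged, we get

$$u^2+2\ell v^2\le\ell r^{-6}d(a,a')\,u.$$

Thus $u\le\ell r^{-6}d(a,a')$ and $v\le\sqrt\ell\,r^{-6}d(a,a')$. Since $r^{-6}\le\ell^{1/4}$, these imply (9). ■

### 4.2 Small Scales

For a vector of delays $s$ on $V$, put

$$\theta(s)=\bigvee_{\{u,u'\}\subseteq V,\ u\ne u'}\big(\xi_{uu'}-\max(s_u,s_{u'})\big)_+.$$

This is $1$-Lipschitz in $s$. Let $s(a)$ be random delays for $p_a$, independent of all the $\xi_{uu'}$. Define

$$Q_{a,c}=\mathbb E\,P_{\theta(s(a)^c)}=\sum_J\pi_{a,c}(J)E_J,$$

where $\pi_{a,c}$ is the distribution of the set on which we condition.

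**Lemma 8** *We have $\sum_J(1+|J|)\pi_{a,c}(J)\le e^{O(T)}$. For every edge $(a,b)$ and every $v$ with $|v|\le1$,*

$$\|(Q_{a,c}-Q_{b,c})v\|_1\le2\Lambda d(a,b)\,\kappa_1(v),$$

$$\sum_J(1+|J|)\,|\pi_{a,c}(J)-\pi_{b,c}(J)|\le e^{O(T)}d(a,b).$$

PROOF: Call a vertex active if its delay is less than $T$. Only pairs of active vertices contribute to $\theta$. Given delays with $n$ active vertices, the expected size of the support of $\theta$ is at most $n^2e^{4T}$. The vertices $u\ne c$ are active independently, with probabilities at most $e^Tp_a(u)$. Thus $\mathbb E\,n^2\lesssim e^{2T}$, which gives the first claim.

For the second claim, obtain the exponential variables for $p_a$ and $p_b$ by scaling the same standard exponentials. By (3) the delays differ by at most $2\Lambda d(a,b)$, and Lemma 3 applies.

For the third claim we use another coupling. Write each of the two exponential variables at $u$ as the minimum of a shared variable of rate $\min(p_a(u),p_b(u))$ and an independent private variable with the remaining rate. Let $n_0$ and $n_1$ count the shared and private variables that are below $e^T$. These counts are independent, and each is a sum of independent indicators. Hence, by (3),

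$$\mathbb E(2+n_0)^2\lesssim e^{2T},\qquad\mathbb E\,n_1^2\lesssim e^{2T}\sum_u|p_a(u)-p_b(u)|\lesssim e^{2T}\Lambda d(a,b).$$

If $n_1=0$ the two priority vectors agree. Otherwise each has at most $1+n_0+n_1\le(2+n_0)n_1$ active vertices. The sum in question is therefore $O(e^{4T}\,\mathbb E(2+n_0)^2\,\mathbb E\,n_1^2)$. ■

Our labeling $\varphi$ is defined by

$$\Phi_c(a)=Q_{a,c}(x_a-x_c)+\Xi_c(a),\qquad\varphi_a=\sum_cp_a(c)\Phi_c(a).$$

Both functions have $*$-norm at most $e^{O(T)}$. Conditional expectations contract $L^1$, so (5), (8) and Lemma 6, with $k\le T$, give

$$\|\varphi_a-\Gamma(a,o)\|_1\lesssim R_a+r+1/T\lesssim\tau.\tag{10}$$

The next lemma shows that the choice of $c$ matters very little.

**Lemma 9** *For every $a\in V$, we have $\sum_cp_a(c)\|\Phi_c(a)-\varphi_a\|_1\lesssim k(R_a+r)/T$.*

PROOF: It suffices to bound the average of $\|\Phi_c(a)-\Phi_{c'}(a)\|_1$ over independent $c,c'$ drawn from $p_a$. Write $\approx$ for equality up to an error whose average $L^1$ norm is $O(k(R_a+r)/T)$.

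Define $Q_{a,c,c'}$ like $Q_{a,c}$, but with the delays of both $c$ and $c'$ set to zero. Fix $c$ and the vectors $\xi_{uu'}$, and apply Lemmas 3 and 4 to $f(s)=P_{\theta(s^c)}(x_a-x_c)$. After averaging, this gives

$$Q_{a,c}(x_a-x_c)\approx Q_{a,c,c'}(x_a-x_c).$$

The same holds with $c$ and $c'$ exchanged. Together with (8), we obtain

$$\Phi_c(a)-\Phi_{c'}(a)\approx Q_{a,c,c'}(x_{c'}-x_c)+\Gamma(c,a)+\Gamma(a,c').$$

For $c=c'$ the right side vanishes. For $c\ne c'$, the priority vector defining $Q_{a,c,c'}$ is $\xi_{cc'}\vee\gamma$, where $\gamma$ collects the other pairs and is independent of $\xi_{cc'}$. Since $e^{-4\max(s_u,s_{u'})}\le e^{-2s_u}e^{-2s_{u'}}$, inequality (4) gives $\mathbb E\operatorname{cost}(\gamma)\le(2+2)^2$. Lemma 5 now yields $Q_{a,c,c'}(x_{c'}-x_c)\approx\Gamma(c',c)$. What remains is $\Delta(c',c,a)$, and this is $\approx0$ by (6). ■

### 4.3 Bounding the Energy

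PROOF OF THEOREM 2: Put $Q_a=\sum_cp_a(c)Q_{a,c}=\sum_J\pi_a(J)E_J$. For an edge $e=(a,b)$, direct expansion gives

$$\varphi_a-\varphi_b=Q_b(x_a-x_b)+B_e,$$

where

$$\begin{aligned}B_e={}&\sum_c\big(p_a(c)-p_b(c)\big)\big(\Phi_c(a)-\varphi_a\big)+\sum_cp_b(c)(Q_{a,c}-Q_{b,c})(x_a-x_c)\\&+\sum_cp_b(c)\big(\Xi_c(a)-\Xi_c(b)\big).\end{aligned}$$

By (3), $|p_a(c)-p_b(c)|\lesssim\Lambda d(a,b)p_a(c)$ and $p_b(c)\lesssim p_a(c)$. Applying Lemma 9, Lemma 8 and (9) to the three sums in turn gives

$$\|B_e\|_1\lesssim d(a,b)\,\frac{k\Lambda(R_a+r)+\ell^{3/4}}T.$$

Lemma 2 and (2) therefore imply

$$\sum_ew_e\|B_e\|_1\lesssim\tau\ell/T.\tag{11}$$

The $*$-norm bounds for the same three sums give $\|B_e\|_*\le e^{O(T)}d(a,b)$.

Now clip $\varphi$ to $[0,1]$ and substitute it in (1). Clipping increases neither the differences across edges nor the distance to $\Gamma(a,o)\in[0,1]$. Thus, for every $h\in\Omega$,

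$$F\le U_0+\sum_ew_e|B_e|+\frac1m\sum_{a\in M}|\varphi_a-\Gamma(a,o)|,\tag{12}$$

where

$$U_0=\sum_ew_e\,Q_b|x_a-x_b|+\frac1m\sum_{a\in M}h_a\Gamma(a,o).$$

The operators $Q_b$ preserve means, so (7) gives $\langle U_0\rangle\le\langle F\rangle+O(1/T)$. By (10), (11) and $T\le\ell$, the right side of (12) has mean at most $\langle F\rangle+O(\tau\ell/T)$.

We next bound $\|U_0\|_*$. Its second sum has norm $O(e^{4T})$ by (5). The first sum needs the optimality of $x$, because the weights may be arbitrarily large. For $Y\subseteq V$, let $w(\partial Y)$ be the weight of the edges with exactly one end in $Y$. Setting $x$ to zero on $Y$ cannot decrease (1). Hence the edges inside $Y$ contribute at most $w(\partial Y)+|Y\cap M|/m$, and for every $h$,

$$\sum_{e:\,b\in Y}w_e|x_a-x_b|\le2w(\partial Y)+|Y\cap M|/m.$$

Integrating over the level sets of $a\mapsto\pi_a(J)$ gives

$$G_J:=\sum_ew_e\pi_b(J)|x_a-x_b|\le2\sum_ew_e|\pi_a(J)-\pi_b(J)|+\frac1m\sum_{a\in M}\pi_a(J).$$

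The first sum in $U_0$ equals $\sum_JE_JG_J$, so its norm is at most $\sum_J(1+|J|)\|G_J\|_\infty$. By (3), the two bounds on $\pi_{a,c}$ in Lemma 8 also hold for $\pi_a$. With (2) they give $\|U_0\|_*\le e^{O(T)}$.

Finally, apply Lemma 1(b) to each $B_e$ and each $\varphi_a-\Gamma(a,o)$. A value $n=e^{O(T)}$ makes the added errors at most $d(a,b)/\ell$ and $1/\ell$, respectively. Substitute the resulting functions for the absolute values in (12), and call the right side $U$. By (2), the substitution adds at most $2/\ell$ to its value, and $\|U\|_*\le e^{O(T)}$. ■

## 5 A Lower Bound

In this section we show that the bound in Theorem 1 cannot be replaced by a constant, or by any power of $\ln m$. We adapt the hidden control coordinates used for tolerant monotonicity testing by Pallavoor, Raskhodnikova and Waingarten [15] and by Chen et al. [5].

**Theorem 3** *For every large $n$ there is a model with $m=2^n$ features for which every estimator of the form in Theorem 1, with $\varepsilon=1/20$, requires $q\ge\exp(\Omega(n^{1/4}))$.*

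PROOF: Let $M=\{-1,1\}^n$, $t=\lfloor\sqrt n/100\rfloor$ and $n'=n-t$. Put $\beta=1/\sqrt{n'}$ on the edges of the cube, and zero on all other pairs. Choose independently and uniformly a set $K$ of $t$ coordinates, a vector $z\in\{-1,1\}^n$, and a function $g:\{-1,1\}^K\to\{-1,1\}$. Let $u(y)=\sum_{i\notin K}z_iy_i/\sqrt{n'}$, and let $\psi(u)=\operatorname{sign}(u)\,\mathbf 1(|u|\ge1)$. Consider the data vectors

$$h^1_y=g(y_K)\,|\psi(u(y))|,\qquad h^0_y=g(y_K)\,\psi(u(y)).$$

For $h^1$, match the features with $g(y_K)=-1$. This cuts at most $tm/2$ edges. By the central limit theorem, the fraction of points with $|u|\ge1$ tends to a number greater than $0.31$. Thus $F(h^1)\le-0.14$ with probability $1-o(1)$.

We claim that $F(h^0)=0$. In a subcube with $y_K$ fixed, level $j$ consists of the points with $u=u_j=(2j-n')/\sqrt{n'}$. To each edge between levels $j-1$ and $j$ assign

$$f_j=\frac1{j\binom{n'}j}\sum_{i\ge j}\binom{n'}i\psi(u_i).$$

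The function $\psi$ is odd, and $0\le\psi(u)\le u$ for $u\ge0$. After cancelling symmetric terms, the identity $\sum_{i\ge j}(2i-n')\binom{n'}i=j\binom{n'}j$ gives $0\le f_j\le\beta$. Comparing coefficients shows that, on the subcube,

$$\sum_y\psi(u(y))S_y=\sum_{\text{edges}}f_j\,(S_{\text{upper}}-S_{\text{lower}}).$$

Hence the data terms never gain more than the cut costs, which proves the claim.

Now fix $J\subseteq M$. Call a pair $y,y'\in J$ *revealing* if $y_K=y'_K$, $u(y)\ge1$ and $u(y')\le-1$. Let $D$ be its Hamming distance. If $D\ge n^{3/4}$, the first condition has probability at most $(1-D/n)^t$. Otherwise, by Hoeffding's inequality, $u(y)-u(y')\ge2$ has probability at most $e^{-n'/(2D)}$. Both bounds are $e^{-\Omega(n^{1/4})}$.

If no pair is revealing, then within each subcube the nonzero values of $\psi$ on $J$ have a common sign, which can be absorbed into $g$. The restrictions of $h^0$ and $h^1$ to $J$ therefore have total variation distance at most $|J|^2e^{-\Omega(n^{1/4})}$. An estimator with error $1/20$ distinguishes them with advantage $1/3-o(1)$. Averaging over its choice of $J$ proves the theorem. ■

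## 6 Conclusion

We have shown that, for bounded data terms and fixed $\varepsilon$, the MAP energy of a match is determined within $\varepsilon m$ by $m^{o(1)}$ randomly chosen features. This holds for every known model with nonnegative pairwise interactions, and the same features can be used at all locations. Dependencies do have a price, since some models need more than any power of $\ln m$ features chosen in advance.

Two questions remain. The first is to close the gap between Theorems 1 and 3; our exponent tends to zero too slowly to give useful sample sizes in practice. The second concerns computation. The estimator comes from a minimax argument, and its lookup tables may have size exponential in $q$. We do not know whether the same accuracy can be reached in time $m^{o(1)}$ per location after polynomial preprocessing.
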